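# The Exact Local Rate of Multi-Pass Training with Subquadratic Memory, and an Invariant Natural Gradient That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Making natural gradient more invariant has been observed to speed up training. We determine the best possible speed in a local, large-sample regime. Consider a smooth, well-specified model with $d\to\infty$ parameters and nonsingular Fisher information, whose statistical curvature is not concentrated in $o(d^2)$ directions. The true parameter is drawn from a smooth prior on a small ball. The number of samples $n$ is at least a polynomial in $d$ and the regularity constants, and at most $e^{o(\sqrt d)}$. For each fixed $T\ge2$, the least expected excess training loss of any algorithm that makes $T$ passes in a fixed order and keeps $o(d^2)$ bits is

$$\frac{\gamma_T^2}{2\,(T-1)\,T!\;n^{T+1}}+o\big((d/n)^{T+1}\big),$$

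where $\gamma_T^2$ is a $T$-fold version of Efron's statistical curvature. An exactly invariant natural gradient method attains this value. Conversely, every optimizer that attains it in two parameterizations is invariant to the same order. The assumptions hold for least squares, logistic regression and nonsingular smooth deep networks of fixed hidden size, all with Gaussian inputs.

## 1 Introduction

Natural gradient (Amari, 1998) is meant to remove the influence of the parameterization on training, but finite steps bring that influence back. Song, Song and Ermon (2018) reduced it with midpoint integration and geodesic corrections, and observed that the training loss then falls faster. Their theorem compares trajectories as the step size tends to zero. It does not say how fast an invariant method can reduce the loss, or whether some other optimizer could be faster.

To pose these questions, one must limit memory. An optimizer that stores a $d\times d$ Hessian can run Newton's method and square its error in each epoch. Optimizers for large models cannot afford this. We therefore compare against all algorithms that keep $o(d^2)$ bits, with no restriction on what they compute.

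Under the assumptions of Section 2.3, we find the optimal training loss after any fixed number $T\ge2$ of epochs, including its constant. The constant depends on the model only through an intrinsic curvature. For least squares with Gaussian inputs, the optimum is

$$\frac{1+o(1)}{2\,(T-1)\,T!}\Big(\frac dn\Big)^{T+1}.$$

The method that attains it evaluates one gradient per sample per epoch. It combines a geodesic correction of all orders with a second correction built from the curvature tensor. We also prove that any disagreement between runs of an optimizer in two parameterizations adds to its training loss.

The proof has two parts. First, the leading error of the invariant method is a sum of products of $T$ curvature matrices, taken in the order opposite to the one in which the data are read. Second, no low-memory algorithm can compute anything correlated with this sum.

The results are local and asymptotic. They require many more samples than parameters, a known input distribution, and the same data order in each pass.

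## 2 Preliminaries

### 2.1 Statistical Curvature and Invariance

Repeated Greek indices are summed. Let $p_\theta(x)$ be a model and $\ell(\theta,x)=\log p_\theta(x)$. In supervised learning, $x$ is an input–label pair and the input distribution is part of the model. The Fisher metric is $g=\mathbb E_\theta[\nabla\ell\,\nabla\ell^\top]$, and the natural gradient of one sample is $v=g^{-1}\nabla\ell$.

Subtracting from the Hessian its projection onto the constants and the scores gives

$$A_{\alpha\beta}(\theta,x)=\partial_\alpha\partial_\beta\ell+g_{\alpha\beta}-v^\mu\,\mathbb E_\theta[\partial_\mu\ell\;\partial_\alpha\partial_\beta\ell].$$

Under a change of coordinates, the Hessian fails to transform as a tensor only by a combination of scores. Hence $A$ is a tensor. It is the exponential embedding curvature of the model (Efron, 1975; Amari, 1982). Put

$$\hat A=g^{-1/2}Ag^{-1/2},\qquad \Omega=\mathbb E_\theta[(g^{-1}A)^2],\qquad \gamma_T^2(\theta)=\mathbb E_\theta\big\|\hat A(x_T)\cdots\hat A(x_1)\big\|_F^2,$$

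where the $x_i$ are independent. The scalar $\gamma_T^2(\theta)$ does not depend on the coordinates. For $T=1$ it is the squared statistical curvature.

We also use the mean score $\psi(\theta,\phi)=\mathbb E_\phi\nabla\ell(\theta,\cdot)$. The symbol $\partial'$ denotes differentiation in its second argument.

### 2.2 Multi-Pass Optimizers

Draw $\theta_*$ from a prior $\pi$ on a parameter set $\Theta$, and then draw $x_1,\dots,x_n$ independently from $p_{\theta_*}$. The training loss is $L(\theta)=-\frac1n\sum_i\ell(\theta,x_i)$. Let $\hat\theta$ minimize it over $\Theta$.

A *$T$-pass optimizer with $B$ bits* reads $x_1,\dots,x_n$ in this order $T$ times and retains at most $B$ bits between samples. It outputs a point $\theta'\in\Theta$ determined by its final state. Its update and output rules are arbitrary measurable maps. They may depend on the time, the model, the prior and a random seed. Temporary workspace is not charged. We measure

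$$\Delta(\theta')=\mathbb E\big[L(\theta')-L(\hat\theta)\big].$$

We write $\gamma_T^2=\int\gamma_T^2(\theta)\,d\pi$ and $|a|_g^2=a^\top g(\theta_*)a$.

### 2.3 Assumptions

Fix $T\ge2$ and consider a sequence of problems with $d\to\infty$. Below, $C_0$ is a sufficiently large absolute constant and $C_1$ is sufficiently large depending only on $T$.

**Assumption 1 (regular local problem).** For some $Q\ge d$:

- $\Theta$ is a closed ball of radius $\rho=Q^{-C_0}$. We translate its center to the origin.
- $\ell(\cdot,x)$ is $C^6$, and its partial derivatives of orders 1 to 6 are bounded on $\Theta$ by $M(x)$.
- For all $\theta\in\Theta$ and $q\ge1$, we have $(\mathbb E_\theta M^q)^{1/q}\le Q^q$ and $g(\theta)\succeq I/Q$.
- The prior is supported in $\Theta/2$, the function $\sqrt\pi$ is $C^1$, and $\int|\nabla\sqrt\pi|^2\le Q^{3C_0}$.
- $n\ge Q^{C_1}$ and $\log n=o(\sqrt d)$.

Let $h(N)$ be the supremum over $\theta\in\Theta$ of the sum of the $N$ largest eigenvalues of $\operatorname{Cov}_\theta(\operatorname{vec}\hat A)$.

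**Assumption 2 (diffuse curvature).** There is a constant $\lambda$ such that $\mathbb E_\theta(a^\top\hat Ab)^2\le\lambda$ for all $\theta\in\Theta$ and all unit vectors $a,b$. Moreover,

$$\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{h(\lceil\varepsilon d^2\rceil)}{d^2}=0.$$

The first condition gives $\mathbb E\hat A^2\preceq\lambda dI$, and hence $\gamma_T^2\le\lambda^Td^{T+1}$. The second excludes models in which a few running sums capture a substantial part of the curvature.

## 3 An Invariant Natural Gradient Method

### 3.1 Geodesic Correction to All Orders

A natural gradient step moves from $\phi$ to $\phi+\epsilon v$ in coordinates. We can instead take the step in the space of measures, to $p_\phi+\epsilon v^\mu\partial_\mu p_\phi$, and return to the model by maximum likelihood. Neither operation refers to coordinates.

The new point solves $\psi(\theta,\phi)+\epsilon v^\mu\partial'_\mu\psi(\theta,\phi)=0$. Expanding the identity $\psi(\theta,\theta)=0$ in its second argument around $\phi$ gives

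$$\theta^\mu=\phi^\mu+\epsilon v^\mu-\tfrac12\epsilon^2\,\Gamma^\mu_{\alpha\beta}v^\alpha v^\beta+O(\epsilon^3),\qquad \Gamma^\mu_{\alpha\beta}=g^{\mu\nu}\,\mathbb E\big[\partial_\nu\ell\,(\partial_\alpha\partial_\beta\ell+\partial_\alpha\ell\,\partial_\beta\ell)\big].$$

This is the geodesic correction of Song et al. (2018), with Amari's mixture connection in place of the Levi-Civita connection. The two agree for the squared loss. The advantage of working with measures is that steps taken at different points can be added.

### 3.2 Curvature Correction

For $\eta\in[1/d,1/2]$, define

$$t_0=0,\qquad t_j=\min\{n,\;t_{j-1}+\max(1,\lfloor\eta t_{j-1}\rfloor)\}.$$

This splits the data into $K=O(\eta^{-1}\log n)$ blocks $J_j=(t_{j-1},t_j]$. Put $\tau_j=|J_j|/n$.

**Algorithm 1.** Start at the center of $\Theta$. In each pass, do the following for $j=1,\dots,K$.

1. Let $\phi$ be the current iterate. Accumulate $V=\sum_{i\in J_j}v(\phi,x_i)$.
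2. Except in the first pass, subtract $\tau_j\,\Omega(\phi)\,g(\phi)^{-1}\psi(\phi,\phi_j)$ from $V$. Here $\phi_j$ is the *anchor* stored for this block in the preceding pass.
3. Overwrite $(\phi_j,V_j)$ by $(\phi,V)$.
4. Move to a maximizer over $\theta\in\Theta$ of
$$\sum_i\int[\ell(\theta,y)-\ell(0,y)]\,\big(|J_i|\,p_{\phi_i}+V_i^\mu\partial_\mu p_{\phi_i}\big)(y)\,dy,$$
where the sum runs over all blocks read at least once.

Output the last iterate $\theta^\circ$.

Step 2 is the curvature correction. The current iterate contains an error caused by the block's own old record. Reading the block again multiplies that error by the same curvature matrix. The resulting square has a nonzero mean, which Step 2 removes.

All four steps are coordinate-free, provided ties are broken by a fixed rule on distributions. Algorithm 1 is therefore **exactly invariant** in exact arithmetic. Steps 2 and 4 use only expectations under the model, as the Fisher matrix does.

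To count memory, we truncate stored numbers to $[-n^2,n^2]$ and round them toward zero to multiples of $n^{-T-4}$. The state then has $O(\eta^{-1}d\log^2n)$ bits. The error analysis covers both versions.

### 3.3 Convergence Theorem

Define

$$\Delta_T^*=\frac{\gamma_T^2}{2\,(T-1)\,T!\;n^{T+1}}.$$

**Theorem 1.** *Let $T\ge2$ be fixed and let Assumptions 1 and 2 hold. Choose $\eta\to0$ with $\eta^{-1}\log^2n=o(d)$. Then the rounded Algorithm 1 keeps $o(d^2)$ bits, and*

$$\Delta(\theta^\circ)=\Delta_T^*+o\big((d/n)^{T+1}\big).$$

*Proof.* See Appendix A. ∎

## 4 Optimality and the Necessity of Invariance

**Theorem 2.** *Let $T\ge2$ be fixed and let Assumptions 1 and 2 hold. Let $\theta'$ and $\theta''$ be the outputs, on the same data, of any two $T$-pass optimizers with $o(d^2)$ bits. Then*

$$\frac{\Delta(\theta')+\Delta(\theta'')}2\;\ge\;\Delta_T^*+\Big(\frac18-o(1)\Big)\,\mathbb E|\theta'-\theta''|_g^2-o\big((d/n)^{T+1}\big).$$

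*In particular, every such optimizer satisfies $\Delta(\theta')\ge\Delta_T^*-o((d/n)^{T+1})$.*

*Proof.* See Appendix B. ∎

Now run one optimizer in two parameterizations and express both outputs in the original coordinates. These are two optimizers to which Theorem 2 applies, and $\mathbb E|\theta'-\theta''|_g^2$ measures the failure of invariance.

**Corollary 1.** *Under the same assumptions, suppose an optimizer with $o(d^2)$ bits attains $\Delta_T^*+o((d/n)^{T+1})$ in two parameterizations. Then its two outputs differ by $o((d/n)^{(T+1)/2})$ in root mean square Fisher norm.*

Thus each additional epoch demands one more order of invariance in the small parameter $\sqrt{d/n}$.

The memory threshold is sharp up to a logarithmic factor. By Appendix A, one pass of Algorithm 1 comes within $Q^{O(1)}/n$ of $\hat\theta$. With $O(d^2\log n)$ bits, the remaining passes can be Newton steps, which leave an excess loss of $Q^{O(1)}n^{-2^T}$.

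## 5 Curvature for Neural Networks

Let the input be $\mathbf z\sim\mathcal N(0,I_D)$, and let the label have log-likelihood $f(y,W\mathbf z,\omega)$. Here $W\in\mathbb R^{m\times D}$ holds the first-layer weights and $\omega$ holds all other parameters.

The function $f$ comes from a fixed network of any depth, with tanh or sigmoid hidden units and squared or cross-entropy loss. Networks without hidden units are allowed. Only $D$ grows. Center $\Theta$ at a fixed network whose first layer uses only the first $m$ inputs.

At that network, let $H$ be the $m\times m$ Hessian of $f$ in its second argument. Put $F=-\mathbb EH$ and $\hat H=F^{-1/2}HF^{-1/2}$.

**Proposition 1.** *Suppose the Fisher matrix at the center is nonsingular when $D=m+1$. Then the conditions on the model in Assumptions 1 and 2 hold with $Q=D^{O(1)}$. For independent copies $\hat H_i$ of $\hat H$,*

$$\gamma_T^2=(1+o(1))\,D^{T+1}\,\mathbb E\|\hat H_T\cdots\hat H_1\|_F^2\;\ge\;(1-o(1))\,mD^{T+1}.$$

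*Proof.* See Appendix C. ∎

For these networks, the optimum is therefore $(1+o(1))\Delta_T^*$. Least squares has $m=1$ and $\hat H=-1$, which gives the formula in the introduction. Logistic regression with weight vector $w$ and sigmoid $\sigma$ multiplies that formula by

$$\left(\frac{\mathbb E\,\sigma'(w^\top\mathbf z)^2}{(\mathbb E\,\sigma'(w^\top\mathbf z))^2}\right)^{T}.$$

## 6 Related Work

Geodesic acceleration for least squares is due to Transtrum, Machta and Sethna (2011). Song et al. (2018) extended it to probabilistic models and tied it to invariance. Brooks (2023) and Liu and Zhang (2026) developed higher-order corrections for Newton and Levenberg–Marquardt methods.

Statistical curvature governs the second-order information loss of maximum likelihood (Efron, 1975; Amari, 1982) and the convergence of Fisher scoring (see Kass and Vos, 1997). One-pass methods can match the batch estimator to first order (Amari, 1998; Bottou and LeCun, 2003; Frostig et al., 2015). A recent preprint (arXiv:2612.28764) shows that online natural gradient is insensitive to data order only for exponential families.

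Algorithm 1 borrows two ideas. Storing and refreshing one surrogate per block comes from incremental EM (Neal and Hinton, 1998), expectation propagation (Minka, 2001) and MISO (Mairal, 2015). Step 2 is an invariant analogue of the Onsager term in approximate message passing (Donoho, Maleki and Montanari, 2009). Celentano, Montanari and Wu (2020) proved exact optimality of message passing within a class of first-order methods. Our comparison class is defined by memory and data access alone.

Sharan, Sidford and Valiant (2019) proved a one-pass lower bound for Gaussian regression with subquadratic memory. OpenAI (2026) obtained an $\Omega(d\log(1/\varepsilon))$ sample bound in the noiseless case. Marsden et al. (2022) and Menart, Nikolov and Shamir (2026) give worst-case memory–query tradeoffs for convex optimization. Our induction over passes follows the pattern of pointer-chasing bounds (Nisan and Wigderson, 1993), with matrix–vector products in place of pointers. We know of no earlier determination of the optimal multi-pass training loss with its constant.

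## 7 Conclusion

For regular local problems with diffuse curvature and fixed $T\ge2$, we have shown the following.

- The optimal training loss with subquadratic memory is determined to leading order by the invariant $\gamma_T^2$.
- An exactly invariant natural gradient method attains it.
- Attaining it in different parameterizations forces invariance to order $T+1$.

Our proofs do not cover reshuffled data, singular models, or sample sizes proportional to $d$.

## Appendix A: Proof of Theorem 1

### A.1 Conventions

We condition on $\theta_*$ throughout this appendix. Geometric quantities without an argument are evaluated at $\theta_*$.

Write $X=O_*(\delta)$ if $\|X\|_{L^q}\le Q^{C(T,q)}\delta$ for every $q$, uniformly in $\theta_*\in\operatorname{supp}\pi$, in $\eta\in[1/d,1/2]$ and in block indices. Such bounds multiply, by Hölder's inequality. They also survive sums and maxima over $Q^{O(1)}$ terms, and in particular over all blocks. Only finitely many $q$ are ultimately used. We may therefore choose $C_1$ so that every $O_*(n^{-1/4})$ term below tends to zero in the norm required.

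If $X=O_*(t^{-1/2})$, then Markov's inequality shows that the indicator of $\{|X|\ge Q^{-C}\}$ is $O_*(t^{-c})$ for every fixed $c$. We absorb such events into error terms. In particular, a point within $O_*(t^{-1/2})$ of $\theta_*$ may be treated as interior to $\Theta$.

Suppose $\varphi(\vartheta,x)$ and its $\vartheta$-gradient are bounded by $Q^C(1+M(x))^C$ for $\vartheta\in\Theta^2$. The uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives, for any fixed index set $J$,

$$\sup_\vartheta\Big|\sum_{i\in J}\big(\varphi(\vartheta,x_i)-\mathbb E\varphi(\vartheta,\cdot)\big)\Big|=O_*(|J|^{1/2}).\tag{1}$$

Indeed, the covering numbers of this class relative to its envelope are at most $(C/\varepsilon)^{2d}$.

Put $u_i=g^{-1/2}\nabla\ell(\theta_*,x_i)$ and $\bar u_t=t^{-1}\sum_{i\le t}u_i$, with $\bar u_0=0$. Let $A_j$ and $\hat A_j$ be the sums of $A$ and $\hat A$ over block $j$.

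### A.2 Localization

Define the residual

$$r(\theta,\phi,x)=\nabla\ell(\theta,x)-\psi(\theta,\phi)-v^\mu(\phi,x)\,\partial'_\mu\psi(\theta,\phi).$$

We have $r(\phi,\phi,x)=0$ and $\nabla_\theta r(\phi,\phi,x)=A(\phi,x)$. Hence $r=R(\theta,\phi,x)(\theta-\phi)$, where $R$ is the average of $\nabla_\theta r$ along the segment from $\phi$ to $\theta$.

Under $p_\phi$, both $r$ and $R$ are orthogonal to the constants and to the scores at $\phi$. Expanding $p_{\theta_*}$ around $p_\phi$ shows that their means under $p_{\theta_*}$ are at most $Q^C|\phi-\theta_*|^2$ in norm. Here $C$ is absolute and independent of $C_0$.

Let $R_j$ be the sum of $R$ over block $j$. Applying (1) to the gradient of $R$ gives

$$R_j(\theta,\phi)=A_j+O_*(1)\quad\text{whenever}\quad\theta-\theta_*,\ \phi-\theta_*=O_*(t_j^{-1/2}).\tag{2}$$

The gradient of the objective in Step 4 is

$$\sum_j\Big[\sum_{i\in J_j}\nabla\ell(\theta,x_i)-R_j(\theta,\phi_j)(\theta-\phi_j)+\chi_j^\mu\,\partial'_\mu\psi(\theta,\phi_j)\Big].\tag{3}$$

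The vector $\chi_j=O_*(1)$ consists of the term from Step 2 and a rounding error of size $O_*(n^{-T-3})$.

**Lemma 1.** *Let $c_j$ be the iterate after block $j$ of the first pass. Then*

$$g^{1/2}(c_j-\theta_*)=\bar u_{t_j}+O_*(1/t_j),\qquad g^{1/2}(\hat\theta-\theta_*)=\bar u_n+O_*(1/n).\tag{4}$$

*All later iterates are within $O_*(n^{-1/2})$ of $\theta_*$. Moreover, uniformly over all estimators $\theta'\in\Theta$,*

$$\Delta(\theta')=\big(\tfrac12+o(1)\big)\,\mathbb E|\theta'-\hat\theta|_g^2+o(n^{-T-1}).\tag{5}$$

*Proof.* Suppose $t$ distinct samples have been read. By (1), the gradient (3) divided by $t$ differs from $\psi(\theta,\theta_*)$ by at most

$$\frac{Q^C}{t}\sum_j|J_j|\,|\phi_j-\theta_*|^2+O_*(t^{-1/2}),$$

uniformly in $\theta$ and the anchors.

At a maximizer $\theta$, the gradient has nonnegative inner product with $\theta-\theta_*$. For large $C_0$, we also have $\langle\psi(\theta,\theta_*),\theta-\theta_*\rangle\le-|\theta-\theta_*|^2/(2Q)$ on $\Theta$. Since $|\phi_j-\theta_*|\le2Q^{-C_0}$, it follows that

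$$|\theta-\theta_*|\le\frac1{8t}\sum_j|J_j|\,|\phi_j-\theta_*|+O_*(t^{-1/2}).$$

Choose $b\ge1$, polynomial in $Q$, so that the last term has $L^q$ norm at most $\frac12bt^{-1/2}$. Suppose that all anchors satisfy $\|\phi_j-\theta_*\|_q\le\sqrt2\,b\,t_j^{-1/2}$. Since $\sum_j|J_j|t_j^{-1/2}\le2\sqrt t$, we get $\|\theta-\theta_*\|_q\le bt^{-1/2}$. As $t_{j+1}\le2t_j$, the next anchor satisfies the same hypothesis.

By induction, every iterate is within $O_*(t^{-1/2})$ of $\theta_*$. The same argument without anchors applies to $\hat\theta$.

In the first pass, (2) and (3) now give $\sum_{i\le t_j}\nabla\ell(c_j,x_i)=O_*(1)$. By Taylor's formula and (1), this sum equals

$$t_jg^{1/2}\bar u_{t_j}-t_jg(c_j-\theta_*)+O_*(1).$$

This proves (4) for $c_j$, and the proof for $\hat\theta$ is identical.

Finally, by (1) and the choice of $\rho$, the Hessian of $L$ lies between $(1-2/Q)g$ and $(1+2/Q)g$ throughout $\Theta$, and $\hat\theta$ is interior. The exceptional event has probability $O_*(n^{-c})$ for every $c$. This proves (5). ∎

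### A.3 The Error Recursion

Define

$$G_j=\frac{\hat A_j}{\sqrt{nd}},\qquad\Lambda=\frac{\mathbb E\hat A^2}d,\qquad z_j=\sqrt{\frac nd}\,(\bar u_{t_j}-\bar u_n),\qquad e=\Big(\frac nd\Big)^{(T+1)/2}g^{1/2}(\theta^\circ-\hat\theta).$$

Consider the linear recursion

$$\alpha^0_j=0,\qquad\alpha^1_j=z_{j-1},\qquad y^k_j=G_j\alpha^k_j-\tau_j\Lambda\alpha_j^{k-1},\qquad\alpha_j^{k+1}=\sum_{i\ge j}y_i^k.\tag{6}$$

**Lemma 2.** $e=\alpha_1^{T+1}+O_*(n^{-1/2})$.

*Proof.* Let $a_j^k=g^{1/2}(\phi-\hat\theta)$, where $\phi$ is the anchor of block $j$ in pass $k$. Set $a_j^0=0$ and $a_1^{T+1}=g^{1/2}(\theta^\circ-\hat\theta)$. By (4),

$$a_j^1=\bar u_{t_{j-1}}-\bar u_n+O_*(1/t_j)=O_*(t_j^{-1/2}).$$

For $k\ge2$, the anchor is a rounded zero of (3). In (3), substitute (2) and the two expansions

$$\sum_{i\le n}\nabla\ell(\theta,x_i)=-n\big(g+O_*(n^{-1/2})\big)(\theta-\hat\theta),$$

$$g(\phi)^{-1}\psi(\phi,\phi')=\phi'-\phi+O(Q^C|\phi'-\phi|^2).$$

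Since $\sum_jR_j=O_*(\sqrt n)$, we obtain

$$n\big(I+O_*(n^{-1/2})\big)a_j^k=\sum_{i<j}S_i^k+\sum_{i\ge j}S_i^{k-1}+O_*(n^{-T-3}),\tag{7}$$

where each $S_i^k$ has the form

$$S_i^k=\big(\hat A_i+O_*(1)\big)a_i^k-\tau_i\big(d\Lambda+O_*(t_i^{-1/2})\big)a_i^{k-1}.$$

We have $\hat A_i=O_*(t_i^{1/2})$ and $\tau_i\le t_i/n$. In particular, $S_i^1=O_*(1)$.

Put $m_k=\max_j|a_j^k|$. Inductively in $k\ge2$, equation (7) gives

$$m_k\le O_*(n^{-1/2})\,m_k+O_*(n^{-k/2}).$$

Start from $m_k=O_*(n^{-1/2})$ and substitute this inequality into itself $k$ times. We find $m_k=O_*(n^{-k/2})$, and therefore $S_i^k=O_*(n^{-(k-1)/2})$.

Now compare with $\tilde a_j^k=(d/n)^{k/2}\alpha_j^k$. This sequence satisfies (7) with the sum over $i<j$ and all $O_*$ terms deleted. Successively,

$$a_j^1-\tilde a_j^1=O_*(t_j^{-1}),\qquad a_j^2-\tilde a_j^2=O_*(n^{-1}t_j^{-1/2}),\qquad a_j^k-\tilde a_j^k=O_*(n^{-(k+1)/2})\quad(k\ge3).$$

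In the last estimate, the negative powers of $t_j$ are cancelled by the factors $\hat A_j$ and $\tau_j$. Take $k=T+1$. ∎

### A.4 Decreasing Chains

Let $s_j=t_j/n$, and define

$$Y=\sum_{j_1>\dots>j_T,\ \ s_{j_T}\ge\eta}G_{j_T}\cdots G_{j_1}z_{j_1}.$$

**Lemma 3.** *With constants depending only on $T$ and $\lambda$,*

$$\|e-Y\|_2=O(\eta^{1/4})+o(1),\qquad\mathbb E|Y|^2=\frac{\gamma_T^2(\theta_*)}{(T-1)\,T!\,d^{T+1}}+O(\eta^{1/4})+o(1).$$

*For fixed $\eta$, the fourth moment of $|Y|$ is bounded.*

*Proof.* **Gaussian replacement.** Both $\alpha_1^{T+1}$ and $Y$ are polynomials of bounded degree in the entries of

$$\hat A_j/\sqrt{t_j},\qquad\sqrt{t_j}(\bar u_{t_{j-1}}-\bar u_n),\qquad\sqrt{t_j}(\bar u_{t_j}-\bar u_n).$$

Each entry is a weighted sum of independent centered variables. The weights have bounded Euclidean norm and maximum $O(t_j^{-1/2})$. A joint cumulant of order at least three is therefore $O_*(t_j^{-1/2})$, where $j$ is the earliest block involved.

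Each monomial comes from indices $j_1\ge\dots\ge j_T$, where a factor $\tau_j\Lambda$ counts as two occurrences of $j$. Its coefficient is $O_*(\prod_{l\ge2}\sqrt{s_{j_l}})$. Because $T\ge2$, this is $O_*(\sqrt{t_{j_T}/n})$.

By the moment–cumulant formula, replacing all entries by jointly Gaussian ones with the same covariance changes the second and fourth moments in question by $O_*(n^{-1/2})$. We make this replacement.

The $G_j$ are independent of one another. They are now also independent of all the $z_j$, because $A$ is uncorrelated with the scores. Assumption 2 and a net argument give $\|G_j\|_{\rm op}=O(\sqrt{\tau_j})$ in every $L^q$. Thus $N_j=G_j^2-\tau_j\Lambda$ has mean zero and operator norm $O(\tau_j)$.

**Repeated indices.** The choice of blocks gives

$$\tau_j\le\eta,\qquad\sum_j\frac{\tau_j}{\sqrt{s_j}}\le2,\qquad\sum_j\frac{\tau_j^2}{s_j}\le2\eta,\qquad\sum_{i\ge j}\frac{\tau_i}{s_i}\le1+\log\frac1{s_j}.\tag{8}$$

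We claim that, in every $L^q$,

$$y_j^k=O\big(\sqrt{\tau_j/s_j}\big)\quad(k\ge1),\qquad\alpha_j^k=O(s_j^{-1/4})\quad(k\ge2).$$

The bound on $y^k$ follows from the bounds on $\alpha^k$ and $\alpha^{k-1}$, together with $\alpha_j^1=O(s_j^{-1/2})$. The bound on $\alpha^2$ follows from Burkholder's inequality and (8). For larger $k$, recursion (6) gives

$$y_j^2=G_j\alpha^2_{j+1}+N_j\alpha_j^1,$$

$$y_j^k=G_j\alpha^k_{j+1}+N_j\alpha_{j+1}^{k-1}+\big[N_jy_j^{k-2}-\tau_jG_j\Lambda\alpha_j^{k-2}\big]\qquad(k\ge3).$$

Given the $z$'s, the first two terms in each line are martingale differences as $j$ decreases. By (8), the first terms sum to $O(1)$ and the second terms sum to $O(\sqrt\eta)$. The bracket is $O(\tau_j^{3/2}s_j^{-1/2})$, so the brackets also sum to $O(\sqrt\eta)$.

This proves the claim by induction, and it shows that

$$\alpha_j^{k+1}=\sum_{i\ge j}G_i\alpha^k_{i+1}+O(\sqrt\eta)\qquad(k\ge2).$$

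The remainder depends only on the $z$'s and on the $G_i$ with $i\ge j$. We may therefore iterate, using martingale orthogonality, to obtain in $L^2$

$$\alpha_1^{T+1}=\sum_{j_1>\dots>j_T}G_{j_T}\cdots G_{j_1}z_{j_1-1}+O(\sqrt\eta).$$

**The constant.** Distinct strictly decreasing chains are orthogonal, since some $G_j$ occurs in just one of them. Moreover,

$$\mathbb E\|G_{j_T}\cdots G_{j_1}\|_F^2=\tau_{j_1}\cdots\tau_{j_T}\frac{\gamma_T^2(\theta_*)}{d^T},\qquad\operatorname{Cov}(z_j)=\Big(\frac1{s_j}-1\Big)\frac Id.$$

For $j\ge2$, the difference $z_{j-1}-z_j$ has covariance $\tau_jI/(s_{j-1}s_jd)$. Replacing $z_{j_1-1}$ by $z_{j_1}$ thus costs $O(\sum\tau_j^2/s_j)=O(\eta)$ in squared norm. Deleting the chains with $s_{j_T}<\eta$ costs $O(\sum\tau_j\min(\eta,s_j)/s_j)=O(\sqrt\eta)$. Together with Lemma 2, this proves the first assertion.

The second assertion follows from the Riemann sum

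$$\sum_{j_1>\dots>j_T}\tau_{j_1}\cdots\tau_{j_T}\Big(\frac1{s_{j_1}}-1\Big)=\int_0^1\Big(\frac1s-1\Big)\frac{s^{T-1}}{(T-1)!}\,ds+O(\eta)=\frac1{(T-1)\,T!}+O(\eta).$$

For fixed $\eta$, the sum defining $Y$ has boundedly many terms, each with bounded moments. This proves the last assertion. ∎

Theorem 1 follows by averaging Lemma 3 over $\pi$ and applying (5). ∎

## Appendix B: Proof of Theorem 2

Throughout this appendix, $\eta$ is fixed and $d\to\infty$. Random seeds are adjoined to every $\sigma$-field, so the optimizers can be treated as deterministic.

### B.1 Hidden Vectors

Call a sequence of random vectors $w\in\mathbb R^N$ *hidden from* a sequence of $\sigma$-fields $\mathcal F$ if

$$\lim_{\varepsilon\to0}\limsup_{d\to\infty}\ \sup_P\ \mathbb E\min(1,|Pw|^2)=0.$$

The supremum is over $\mathcal F$-measurable orthogonal projections of rank at most $\varepsilon N$. Call a $d\times d$ matrix $G$ hidden if $\operatorname{vec}(G)/\sqrt d\in\mathbb R^{d^2}$ is hidden.

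Being hidden is preserved by sums of boundedly many terms and by perturbations that tend to zero in probability. It is also preserved by shrinking $\mathcal F$, and by changing the underlying law by $o(1)$ in total variation.

**Lemma 4.** *Suppose $\mathcal F\subseteq\mathcal F'$, and that:*

1. *given $\mathcal F$, the matrix $G$ is independent of $(w,\mathcal F')$;*
2. *$\|G\|_{\rm op}$ and $|w|$ are bounded in probability;*
3. *$G$ and $w$ are hidden from $\mathcal F$.*

*Then $Gw$ is hidden from $\mathcal F'$.*

*Proof.* Replace $G$ by zero when $\|G\|_{\rm op}>b$, and replace $w$ by zero when $|w|>b$. This preserves the hypotheses. For large $b$, it changes $Gw$ with arbitrarily small probability. We may therefore assume these bounds and drop the minimum in the definition.

Fix $\delta>0$. Let $\Pi$ project onto the top $\lfloor\delta d\rfloor$ eigenvectors of $\mathbb E[ww^\top\mid\mathcal F]$, and put $w'=(I-\Pi)w$. Then $\mathbb E[w'w'^\top\mid\mathcal F]\preceq b^2I/(\delta d)$.

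Let $P$ be an $\mathcal F'$-measurable projection of rank at most $\varepsilon d$. Define

$$Z=\frac{\delta d}{b^2}\,\mathbb E\big[w'w'^\top\otimes P\mid\mathcal F\big].$$

Then $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le\varepsilon\delta d^2$. Write $X=\operatorname{vec}(G)/\sqrt d$. Conditional independence gives

$$\mathbb E|PGw'|^2=\frac{b^2}\delta\,\mathbb E\operatorname{tr}\big(Z\,\mathbb E[XX^\top\mid\mathcal F]\big).$$

The trace is at most the sum of the top $\lceil\varepsilon\delta d^2\rceil$ eigenvalues of $\mathbb E[XX^\top\mid\mathcal F]$. Since $G$ is hidden, its expectation vanishes as $d\to\infty$ and then $\varepsilon\to0$.

Finally, $\mathbb E|PG\Pi w|^2\le b^2\,\mathbb E|\Pi w|^2$. Since $w$ is hidden, this vanishes as $d\to\infty$ and then $\delta\to0$. ∎

**Lemma 5.** *The norm $\|G_j\|_{\rm op}$ is bounded in probability. Moreover, $G_j$ is hidden from the $\sigma$-field generated by $\theta_*$, the samples outside block $j$, and any string of $o(d^2)$ bits computed from the data.*

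*Proof.* Condition on $\theta_*$ and the outside samples. Let $X=\operatorname{vec}(\hat A_j)/\sqrt n$, so that $\operatorname{vec}(G_j)/\sqrt d=X/d$.

Replace each $\hat A(x_i)$ by zero when its Frobenius norm exceeds $n^{1/4}$, and recenter. This changes $X$ by $o(1)$ in $L^2$, and its covariance remains at most $\operatorname{Cov}(\operatorname{vec}\hat A)$. For a unit vector $a$ with $\operatorname{Var}\langle a,X\rangle\le\sigma^2$, Bernstein's inequality gives

$$\Pr\big(|\langle a,X\rangle|>C(\sigma\sqrt u+un^{-1/4})\big)\le2e^{-u}.\tag{9}$$

Apply (9) to tensor products of vectors from a $1/4$-net of the sphere, with $\sigma^2=\lambda$ and $u=5d$. A union bound shows that $\|G_j\|_{\rm op}=O(1)$ with probability tending to one.

Next, let $N=\lceil\varepsilon d^2\rceil$. Write $X=X_1+X_2$, where $X_1$ is the component along the top $N$ eigenvectors of $\operatorname{Cov}(\operatorname{vec}\hat A)$. Then

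$$\mathbb E|X_1|^2\le h(N),\qquad\operatorname{Cov}(X_2)\preceq\frac{h(N)}N I.$$

The projection $P$ can take only $2^{o(d^2)}$ values. Choose a $1/2$-net of the unit sphere in each of their ranges. For large $d$, these nets contain at most $e^{2N}$ vectors in total. Apply (9) to $X_2$ with $u=3N$. It gives $|PX_2|\le C\sqrt{h(N)}+o(1)$ with probability tending to one. Hence

$$\mathbb E\min(1,|PX/d|^2)\le C\,h(N)/d^2+o(1).$$

Assumption 2 completes the proof. ∎

### B.2 Every Decreasing Chain Is Hidden

Run the two given optimizers and the rounded Algorithm 1 in parallel. Their joint state has $o(d^2)$ bits, since $\log^2n=o(d)$.

For the analysis, merge all blocks with $s_j<\eta$ into one. Only boundedly many blocks remain. The *transcript* lists the joint state at the end of each of them in each pass. It has $o(d^2)$ bits. Let $\mathcal F_{T+1}$ be generated by $\theta_*$ and the whole transcript.

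**Lemma 6.** *$Y$ is hidden from $\mathcal F_{T+1}$.*

*Proof.* It suffices to treat one chain $j_1>\dots>j_T$. For $2\le k\le T$, let $\mathcal F_k$ be generated by $\theta_*$ and the transcript through block $j_k$ of pass $k$. Put

$$w_0=\sqrt{n/d}\;g(\theta_*)^{1/2}(c_{j_1}-c_K),\qquad w_k=G_{j_k}w_{k-1}.$$

By (4), $w_0-z_{j_1}\to0$ in probability. The vector $w_0$ is $\mathcal F_2$-measurable, and all the $w_k$ are bounded in probability. We prove by induction that $w_k$ is hidden from $\mathcal F_{k+1}$.

**The first pass.** Write $j=j_1$, $t=t_j$ and $c=c_j$. Let $\nu$ be the posterior density given $x_1,\dots,x_t$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives

$$\mathrm{KL}\big(\nu\,\big\|\,\mathcal N(c,(tg(c))^{-1})\big)\le\frac Q{2t}\int\big|\nabla\log\nu(\theta)+tg(c)(\theta-c)\big|^2\,\nu(\theta)\,d\theta.$$

By (4),

$$\nabla\log\nu(\theta_*)=tg(c)(c-\theta_*)+\nabla\log\pi(\theta_*)+O_*(1).$$

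The expected divergence is therefore $O_*(1/n)$.

Define a second law $\mathbb P'$ as follows.

- Keep the marginal law of $x_1,\dots,x_t$.
- Set $\theta_*=c+(tg(c))^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian. Project onto $\Theta$ if necessary.
- Draw the later samples from $p_{\theta_*}$.

By Pinsker's inequality, this changes the law of the parameter and data by $o(1)$ in total variation. The projection is needed with probability $o(1)$. So we may work under $\mathbb P'$.

Let $\mathcal S$ be generated by the samples before block $j$ and the joint state after block $j$ of the first pass. Let $\mathcal S'$ also contain $\xi$ and the later samples. Because $j_2<j$, block $j$ is not read again before $\mathcal F_2$ is determined. Hence $\mathcal F_2\subseteq\mathcal S'$.

Let $G'$ be $G_j$ with $\hat A$ evaluated at $c$ instead of $\theta_*$. By (2), $\|G'-G_j\|_F\to0$ in probability. Lemma 5 then shows that $G'$ is hidden from $\mathcal S$ and has operator norm bounded in probability. Moreover, $G'$ is a function of the first $t$ samples. Under $\mathbb P'$ it is therefore independent of $\mathcal S'$ given $\mathcal S$.

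By (4), $w_0$ differs by a term tending to zero in probability from the $\mathcal S'$-measurable vector

$$w'=-\sqrt{\frac nd}\,\Big[\Big(1-\frac tn\Big)\frac\xi{\sqrt t}+\frac1n\sum_{i>t}u_i\Big].$$

Its second moment matrix given $\mathcal S$ is at most $(1+1/\eta)I/d$. Thus $w'$ is hidden from $\mathcal S$. By Lemma 4, $G'w'$ is hidden from $\mathcal S'$. Consequently $w_1$ is hidden from $\mathcal F_2$ under the original law.

**Later passes.** Let $2\le k\le T$. Given $\theta_*$, the blocks are independent. Fixing a prefix of the transcript imposes a separate condition on each block. The blocks therefore remain independent given $\mathcal F_k$.

Block $j_k$ is not read between $\mathcal F_k$ and $\mathcal F_{k+1}$. For $k<T$ this is because $j_{k+1}<j_k$. For $k=T$ it is because there is no further pass.

Thus both $\mathcal F_{k+1}$ and $w_{k-1}$ are determined by $\mathcal F_k$ and the other blocks. Given $\mathcal F_k$, they are jointly independent of $G_{j_k}$. Lemmas 4 and 5 complete the induction. ∎

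### B.3 Completion of the Proof

Write $\mathcal F=\mathcal F_{T+1}$, and let $P$ project onto the line spanned by $\mathbb E[Y\mid\mathcal F]$. By Lemma 6, $PY\to0$ in probability. The fourth moment bound in Lemma 3 gives convergence in $L^2$. Since $\mathbb E[Y\mid\mathcal F]=\mathbb E[PY\mid\mathcal F]$, Lemma 3 yields

$$\|\mathbb E[e\mid\mathcal F]\|_2\le\zeta,\qquad\zeta=C\eta^{1/4}+o(1).$$

The vector $b'=(n/d)^{(T+1)/2}g(\theta_*)^{1/2}(\theta'-\theta^\circ)$ is $\mathcal F$-measurable. Hence

$$\mathbb E|e+b'|^2\;\ge\;\mathbb E|e|^2+\|b'\|_2^2-2\zeta\|b'\|_2\;\ge\;\mathbb E|e|^2+(1-\zeta)\|b'\|_2^2-\zeta.$$

The same holds for the vector $b''$ defined from $\theta''$. Average the two inequalities and use $|b'|^2+|b''|^2\ge\frac12|b'-b''|^2$. By (5) and Lemma 3,

$$\frac{\Delta(\theta')+\Delta(\theta'')}2\ge\Delta_T^*+\Big(\frac18-O(\zeta)\Big)\mathbb E|\theta'-\theta''|_g^2-O(\zeta)\Big(\frac dn\Big)^{T+1}.$$

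This holds for every sufficiently small fixed $\eta$, which proves Theorem 2. ∎

## Appendix C: Proof of Proposition 1

The derivatives of $\ell$ are bounded on $\Theta$ by $C(1+|y|+|\mathbf z|)^C$. This gives the moment condition with $Q=D^{O(1)}$.

At any $\theta\in\Theta$, rotate the input so that $W$ uses only the first $m$ coordinates. This conjugates $\hat A$ by an orthogonal matrix. Since $\rho\to0$, the rotation can be chosen so that the remaining finitely many parameters converge uniformly to those of the center.

Group these parameters into a block with index $0$. Let block $i>m$ be column $i$ of $W$. The score of block $i$ is $\mathbf z_i$ times a function of $(y,\mathbf z_1,\dots,\mathbf z_m)$. The variables $\mathbf z_i$ with $i>m$ are independent of that tuple.

The Fisher matrix is therefore block diagonal, with one fixed-size block and $D-m$ copies of $F$. By hypothesis and continuity, it is uniformly positive definite.

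The Hessian block $(i,j)$ with $i,j>m$ is $H\mathbf z_i\mathbf z_j$. Its component $H(\mathbf z_i\mathbf z_j-\delta_{ij})$ is orthogonal to the constants and to all scores. With $\mathbf z_\perp=(\mathbf z_i)_{i>m}$, it follows that

$$\hat A=A'+A'',\qquad A'=(\mathbf z_\perp\mathbf z_\perp^\top-I)\otimes\hat H.$$

The only nonzero blocks of $A''$ are $E_0$ in position $(0,0)$, $E_1\mathbf z_i$ in position $(0,i)$, their transposes, and $E_2$ in each position $(i,i)$. Here $E_0,E_1,E_2$ are fixed-size functions of $(y,\mathbf z_1,\dots,\mathbf z_m)$ with bounded second moments.

Hence $\mathbb E\|A''\|_F^2=O(D)$, and $\mathbb E(a^\top A''b)^2=O(1)$ for unit vectors $a,b$. The covariance of $\operatorname{vec}A'$ has operator norm at most $2\,\mathbb E\|\hat H\|_F^2$. These bounds give the first part of Assumption 2. They also give $h(N)=O(N+D)$, which implies the second part.

Both $\mathbb E\hat A^2$ and $\mathbb EA'^2$ have operator norm $O(D)$. In a product of $T$ independent factors, replacing one $\hat A$ by $A'$ therefore changes the $L^2$ Frobenius norm by $O(D^{T/2})$. Since $\mathbb E(\mathbf z_\perp\mathbf z_\perp^\top-I)^2=(D-m+1)I$,

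$$\mathbb E\|A_T'\cdots A_1'\|_F^2=(D-m)(D-m+1)^T\,\mathbb E\|\hat H_T\cdots\hat H_1\|_F^2.$$

The last expectation converges uniformly on $\Theta$ to its value at the center. This proves the formula for $\gamma_T^2$. Finally, $\mathbb E\hat H=-I$, so Jensen's inequality gives $\mathbb E\|\hat H_T\cdots\hat H_1\|_F^2\ge m$. ∎
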